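\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\xdag{x^\dagger}
\def\ydel{y^\delta}
\def\xh{\hat{x}^\delta}
\def\xb{\bar{x}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}

\begin{document}
\title{A short convergence proof for the computation of quasisolutions via trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaltenbacher, Rendl and Resmerita compute quasisolutions of nonlinear inverse problems by minimizing successive, possibly indefinite, quadratic Taylor models over a ball. Their main result is that this iteration converges locally quadratically. We prove it by a single comparison of two function values, without using any optimality system or Lagrange multiplier of the subproblems. Under the same hypotheses, the proof gives a larger convergence neighborhood and a smaller constant, and its one-step error bound is attained. We also include a direct proof of the regularizing property of the method.
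\end{abstract}

\section{Introduction}
Let $F:\mathcal{D}(F)\subseteq X\to Y$ map a real Hilbert space into a Banach space, and let $\xdag$ solve
\begin{equation}\label{Fxy}
F(x)=y\,.
\end{equation}
Only data $\ydel$ with $\cS(y,\ydel)\leq\delta$ are available, where $\cS:Y^2\to[0,\infty)$ is a misfit functional. Ivanov's method of quasisolutions \cite{Ivanov62,SeidmanVogel89} approximates $\xdag$ by minimizing $r^\delta(x)=\cS(F(x),\ydel)$ over a ball.

We work in the discretized setting of Kaltenbacher, Rendl and Resmerita \cite{KRR}. Thus $X_n\subseteq X$ is a finite dimensional subspace with orthogonal projection $P_n$. It carries its own inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$, and $r^\delta$ is approximated on $X_n$ by $r_n^\delta(x)=\cS_n(F_n(x),\ydel)$. The problem to be solved is
\begin{equation}\label{minr}
\min_{x\in B} r_n^\delta(x)\,,\qquad B=\{x\in X_n\,:\,\|x\|_n^2\leq\rho\}\,.
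\end{equation}
A regularized solution is an approximate minimizer,
\begin{equation}\label{inexact}
\hat{x}_{n,\rho}^\delta\in B\,,\qquad
r_n^\delta(\hat{x}_{n,\rho}^\delta)\leq r_n^\delta(x)+\eta_n^\delta\quad\mbox{for all }x\in B\,,
\end{equation}
for which $\rho$ obeys the discrepancy principle
\begin{equation}\label{discr}
\delta+\underline{\eta}_n^\delta<r_n^\delta(\hat{x}_{n,\rho}^\delta)\leq\tau\delta+\overline{\eta}_n^\delta\,.
\end{equation}
Here $\tau>1$ is fixed and $\eta_n^\delta$, $\underline{\eta}_n^\delta$, $\overline{\eta}_n^\delta$ are tolerances.

The main result of \cite{KRR} is its Proposition~3.1 (we use the numbering of the arXiv version). It states that repeated minimization over $B$ of the second order Taylor polynomial of $r_n^\delta$ converges locally quadratically to a solution of \eqref{minr}, provided the Hessian of the Lagrangian is positive definite there. The difficulty is that the subproblems need not be convex. The proof in \cite{KRR} compares the optimality systems of problem and subproblem, and so has to control the difference of two Lagrange multipliers.

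In Section~\ref{sec:comp} we use only the multiplier at the solution. Adding the corresponding multiple of $\|\cdot\|_n^2$ makes the model strongly convex, and the new iterate still has a value no larger than that of the solution. The error estimate follows in one line. The ingredients are classical, and Remark~\ref{rem:lit} says where they come from.

The other convergence result of \cite{KRR}, its Corollary~2.5, concerns the limit $\delta\to0$. We prove it in Section~\ref{sec:reg}. The saving there is modest: the argument is that of \cite{KRR}, see also \cite{KK18}, without the detour through exact minimizers and monotonicity in $\rho$. The two sections are independent of each other.

\section{Convergence of $\hat{x}_{n,\rho}^\delta$ as $\delta\to0$}\label{sec:reg}
For $\delta\in(0,\bar\delta]$ let $n=n(\delta)$, $\rho=\rho(\delta)$ and $\xh=\hat{x}_{n,\rho}^\delta\in\mathcal{D}(F)$ satisfy \eqref{inexact} and \eqref{discr}. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(t)\to0$ as $t\to0$. All of the following conditions are taken from \cite{KRR}. The discretization and the tolerances are to satisfy
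\begin{gather}
r_n^\delta(P_n\xdag)+\eta_n^\delta\leq r^\delta(\xdag)+\underline{\eta}_n^\delta\,,\label{tol1}\\
\|P_n\xdag\|_n^2-\|\xdag\|^2\leq C_{1,1}\varphi(C_2\delta)\,,\qquad
\|\xh\|^2-\|\xh\|_n^2\leq C_{1,2}\varphi(C_2\delta)\,,\label{tol2}\\
r^\delta(\xh)-r_n^\delta(\xh)\leq\tau_1\delta\,,\qquad
\overline{\eta}_n^\delta\leq\tau_2\delta\,,\label{tol3}
\end{gather}
with positive constants independent of $\delta$. Put $C_1=C_{1,1}+C_{1,2}$ and $C_3=\tau+\tau_1+\tau_2$. For convergence we need weak closedness of $F$ at $y$: for all sequences $(x_k)$ in $\mathcal{D}(F)$ and $(y_k)$ in $Y$,
\begin{equation}\label{closed}
x_k\rightharpoonup x,\ \ \cS(F(x_k),y_k)\to0,\ \ \cS(y,y_k)\to0
\quad\Rightarrow\quad x\in\mathcal{D}(F),\ \ F(x)=y\,.
\end{equation}
For rates we need $\beta\in(0,1)$ and $R,C_4>0$ such that
\begin{gather}
2(\xdag,\xdag-x)\leq\beta\|x-\xdag\|^2+\varphi(\cS(y,F(x)))\,,\label{vsc}\\
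\cS(y_1,y_2)\leq C_4\bigl(\cS(y_1,y_3)+\cS(y_2,y_3)\bigr)\label{triang}
\end{gather}
for all $x\in\mathcal{D}(F)$ in the ball $\mathcal{B}_R(\xdag)$ and all $y_1,y_2,y_3\in Y$.

\begin{proposition}\label{prop:reg}
Assume \eqref{tol1}--\eqref{tol3}.
\begin{enumerate}
\item[(i)] Let \eqref{closed} hold. Every sequence of noise levels tending to zero has a subsequence along which $\xh$ converges weakly. If $\delta_k\to0$ and $\hat{x}^{\delta_k}\rightharpoonup x^*$, then $x^*$ solves \eqref{Fxy}, and the convergence is strong if $\limsup_k\|\hat{x}^{\delta_k}\|\leq\|x^*\|$. If $\xdag$ is the only solution of \eqref{Fxy}, then $\xh\to\xdag$ as $\delta\to0$.
\item[(ii)] Let \eqref{vsc} and \eqref{triang} hold. Whenever $\xh\in\mathcal{B}_R(\xdag)$,
\[
\|\xh-\xdag\|^2\leq\frac{C_1+1}{1-\beta}\,\varphi(C\delta)\,,\qquad C=\max\{C_2,C_4(C_3+1)\}\,.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
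If $P_n\xdag$ were in $B$, then \eqref{inexact}, \eqref{tol1} and $r^\delta(\xdag)\leq\delta$ would give $r_n^\delta(\xh)\leq\delta+\underline{\eta}_n^\delta$, contrary to \eqref{discr}. Hence $\|\xh\|_n^2\leq\rho<\|P_n\xdag\|_n^2$. With \eqref{tol2}, \eqref{tol3} and \eqref{discr} we obtain
\begin{equation}\label{two}
\|\xh\|^2\leq\|\xdag\|^2+C_1\varphi(C_2\delta)\,,\qquad \cS(F(\xh),\ydel)\leq C_3\delta\,.
\end{equation}

(i) The first bound provides weakly convergent subsequences. By the second bound and \eqref{closed}, every weak limit $x^*$ is a solution. The criterion for strong convergence follows from
\begin{equation}\label{square}
\|\xh-x^*\|^2=\|\xh\|^2-\|x^*\|^2+2(x^*,x^*-\xh)\,.
\end{equation}
If the solution is unique, then $x^*=\xdag$ and the criterion holds by \eqref{two}. So every sequence $\hat{x}^{\delta_k}$ with $\delta_k\to0$ has a subsequence converging strongly to $\xdag$, which proves $\xh\to\xdag$.

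(ii) By \eqref{triang} and \eqref{two}, $\cS(y,F(\xh))\leq C_4(1+C_3)\delta$. Inserting \eqref{two} and \eqref{vsc} into \eqref{square}, with $\xdag$ in place of $x^*$, gives $(1-\beta)\|\xh-\xdag\|^2\leq(C_1+1)\varphi(C\delta)$.
\end{proof}

\begin{remark}
The condition $\xh\in\mathcal{B}_R(\xdag)$ is a hypothesis of Proposition~2.4 of \cite{KRR}. Corollary~2.5 there is derived from that proposition but does not repeat the condition. By (i) it holds for small $\delta$ if the solution is unique. In general it cannot be dropped. Take $X=Y=\R$, $F(x)=x^2$, $\cS(y_1,y_2)=|y_1-y_2|$ and $\xdag=y=\ydel=1$, with no discretization, zero tolerances and $\tau=2$. Then \eqref{closed}--\eqref{triang} hold with $R=C_4=1$ and $\varphi(t)=2t$. For $\delta<\frac12$ the choice $\rho=1-2\delta$, $\xh=-\sqrt{\rho}$ satisfies \eqref{inexact}--\eqref{tol3}, but $\xh\to-1$.
\end{remark}

\section{Computation of $\hat{x}_{n,\rho}^\delta$ by trust region subproblems}\label{sec:comp}
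\subsection{Local quadratic convergence of the Newton type iteration}
Fix $n$, $\delta$ and $\rho>0$. In this section we write $r$ for $r_n^\delta$ and drop the index $n$ from the norm and inner product of $X_n$. The iteration of \cite{KRR} is
\begin{equation}\label{iter}
\begin{gathered}
x^{k+1}\in\operatorname{argmin}\{q^k(x)\,:\,x\in B\}\,,\\
q^k(x)=r(x^k)+r'(x^k)(x-x^k)+\tfrac12r''(x^k)(x-x^k)^2\,.
\end{gathered}
\end{equation}
Minimizers exist since $B$ is compact.

Let $\xb$ solve \eqref{minr}, let $r$ be twice differentiable near $\xb$, and put $\lambda=-r'(\xb)\xb/\rho$. The multiplier rule at $\xb$ reads
\begin{equation}\label{kkt}
r'(\xb)+\lambda\langle\xb,\cdot\rangle=0\,,\qquad\lambda\geq0\,,\qquad\lambda\|\xb\|^2=\lambda\rho\,.
\end{equation}
This is trivial if $g=\nabla r(\xb)$ vanishes. Otherwise, since $B$ is convex, $\xb$ minimizes $\langle g,\cdot\rangle$ over $B$, so that $\xb=-\sqrt{\rho}\,g/\|g\|$ and $\lambda=\|g\|/\sqrt{\rho}$.

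\begin{theorem}\label{thm:main}
Let $r''(\xb)+\lambda I$ be positive definite with smallest eigenvalue $\alpha$. Let $r''$ be Lipschitz continuous with constant $L>0$ on $U=\{x\in X_n:\|x-\xb\|<\epsilon\}$, where $0<\epsilon\leq\frac{\alpha}{2L}$.

Then for every $x^0\in U$ and every choice of minimizers in \eqref{iter}, the iterates stay in $U$ and converge to $\xb$, and the errors $d_k=\|x^k-\xb\|$ satisfy
\begin{equation}\label{quad}
d_{k+1}\leq\frac{L\,d_k^2}{\alpha-Ld_k}\leq\frac{2L}{\alpha}\,d_k^2\,.
\end{equation}
\end{theorem}

\begin{proof}
Suppose $x^k\in U$ and consider the quadratic function $Q=q^k+\frac\lambda2\|\cdot\|^2$. We have $q^k(x^{k+1})\leq q^k(\xb)$ by minimality and $\lambda\|x^{k+1}\|^2\leq\lambda\rho=\lambda\|\xb\|^2$ by \eqref{kkt}. Therefore
\[
Q(x^{k+1})\leq Q(\xb)\,.
\]
By \eqref{kkt} and the Lipschitz condition,
\begin{gather*}
\|Q'(\xb)\|=\|r'(x^k)+r''(x^k)(\xb-x^k)-r'(\xb)\|\leq\int_0^1Lt\,d_k^2\,dt=\tfrac L2d_k^2\,,\\
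Q''=r''(x^k)+\lambda I\succeq(\alpha-Ld_k)I\,.
\end{gather*}
Expanding $Q$ at $\xb$, which is exact, we get
\begin{equation}\label{key}
0\geq Q(x^{k+1})-Q(\xb)\geq-\tfrac L2\,d_k^2\,d_{k+1}+\tfrac12(\alpha-Ld_k)\,d_{k+1}^2\,.
\end{equation}
Since $Ld_k<\alpha/2$, this gives \eqref{quad}. With $\theta=2Ld_0/\alpha<1$, induction yields $d_{k+1}\leq\theta d_k$ and $x^{k+1}\in U$ for all $k$.
\end{proof}

If $r''$ is globally Lipschitz continuous, we may take $\epsilon=\frac{\alpha}{2L}$. Theorem~\ref{thm:main} thus contains Proposition~3.1 of \cite{KRR}, whose proof gives the radius $\frac{\alpha}{3L}$ and the constant $\frac{3L}{\alpha}$. The first inequality in \eqref{quad} can be an equality.

\begin{example}
Let $X_n=\R$, $\rho=1$ and $r(x)=|x-1-a|^3$ with $a\geq2$. Then $\xb=1$, $\lambda=3a^2$, $\alpha=3a^2+6a$ and $L=6$. For $x^0=1+a$ the model $q^0$ vanishes identically, so $x^1=-1$ is admissible, and
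\[
d_1=2=\frac{L\,d_0^2}{\alpha-Ld_0}\,.
\]
For $a>2$ we have $d_0<\frac{\alpha}{2L}$, so the theorem applies. For $a=2$ we have $d_1=d_0=\frac{\alpha}{2L}$, so at this distance the error need not decrease.
\end{example}

The least squares case, Corollary~3.2 of \cite{KRR}, follows at once.

\begin{corollary}
Let $Y$ be a Hilbert space and $r(x)=\frac12\|F_n(x)-\ydel\|_{Y,n}^2$, where $\|\cdot\|_{Y,n}$ is induced by a bounded, symmetric, positive semidefinite bilinear form $\langle\cdot,\cdot\rangle_{Y,n}$ on $Y$. Let $F_n$ have a Lipschitz continuous second derivative, and let a solution $\xb$ of \eqref{minr} satisfy
\[
\|F_n'(\xb)w\|_{Y,n}^2+\langle F_n(\xb)-\ydel,F_n''(\xb)w^2\rangle_{Y,n}+\lambda\|w\|^2>0
\quad\mbox{for all }w\in X_n\setminus\{0\}\,.
\]
Then \eqref{iter} converges locally quadratically to $\xb$.
\end{corollary}

\begin{proof}
We have
\[
r''(x)(v,w)=\langle F_n'(x)v,F_n'(x)w\rangle_{Y,n}+\langle F_n(x)-\ydel,F_n''(x)(v,w)\rangle_{Y,n}\,,
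\]
so the hypothesis says that $r''(\xb)+\lambda I$ is positive definite. On a ball around $\xb$ the maps $F_n$, $F_n'$, $F_n''$ are bounded and Lipschitz continuous, hence so is $r''$. Theorem~\ref{thm:main} applies with $\epsilon$ small enough.
\end{proof}

\begin{remark}\label{rem:lit}
The proof in \cite{KRR} introduces a multiplier $\lambda^{k+1}$ for each subproblem. It derives two error equations, estimates their remainders and adds them. It then determines the sign of $(\lambda-\lambda^{k+1})(\|x^{k+1}\|^2-\|\xb\|^2)$ by a case distinction. Finally it invokes the theorem that $r''(x^k)+\lambda^{k+1}I$ is positive semidefinite at a global minimizer of a trust region subproblem \cite{Sorensen82}. Here \eqref{key} replaces all of these steps. The only facts used about $x^{k+1}$ are $x^{k+1}\in B$ and $q^k(x^{k+1})\leq q^k(\xb)$.

The ideas combined in \eqref{key} are not new. Adding $\frac\lambda2\|\cdot\|^2$ to a quadratic is the device behind the easy, sufficiency part of the characterization in \cite{Sorensen82}. There $\lambda$ is the multiplier of the quadratic problem itself, whereas we take that of \eqref{minr}. Bounding the displacement of a minimizer by comparing values under quadratic growth is standard in perturbation analysis, cf.\ \cite[Proposition~4.32]{BonnansShapiro}. Newton's method with the constraint set kept in the subproblems goes back to Levitin and Polyak \cite{LevitinPolyak}. Closest in spirit is the work of Dunn \cite{Dunn80}, see also \cite{Hughes81}, which treats general convex sets and replaces positivity of the Hessian by growth conditions on the quadratic model. We claim no priority over that theory for the underlying principle. The point here is that on a ball the verification of growth and the convergence estimate reduce to the single line \eqref{key}, so that no result from these works is needed.
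\end{remark}

\subsection{Inexact solution of the subproblems}
In \cite{KRR} the subproblems are solved by the iterative method of Rendl and Wolkowicz \cite{RendlWolkowicz97}, so in practice they are solved only approximately. Since we compare only values, the one-step estimate extends to this case. In the setting of Theorem~\ref{thm:main}, let $x^k\in U$ and let $x^{k+1}\in B$ satisfy $q^k(x^{k+1})\leq\min_Bq^k+\sigma_k$. Then \eqref{key} holds with $\sigma_k$ in place of $0$. Hence $d_{k+1}^2\leq\frac{2L}{\alpha}d_k^2\,d_{k+1}+\frac{4\sigma_k}{\alpha}$, and therefore
\[
d_{k+1}\leq\frac{2L}{\alpha}\,d_k^2+2\sqrt{\frac{\sigma_k}{\alpha}}\,.
\]

\end{document}
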